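# Hierarchical, agglomerative clustering with an optimal number of nearest-neighbor searches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Müllner proved that the nearest-neighbor-chain algorithm, which clusters $N$ points with $O(N)$ nearest-neighbor searches, is correct if the distance update formula is reducible and independent of the order of disjoint merges. We determine the cost of removing these two hypotheses. (1) We give a deterministic algorithm for every update formula which makes $O(N\log N)$ searches and needs $O(N^2)$ time and $O(N)$ additional memory. The best previous bound, from work of Eppstein and of Chan, is $O(N\log^2N)$ searches. (2) We prove that $\Omega(N\log N)$ searches are necessary, even with randomization, when either hypothesis is dropped. This applies to algorithms which access the data through searches and irrevocable merges. (3) We reduce the overhead of the general transformation from dynamic nearest neighbors to dynamic closest pairs from $O(\log^2 n)$ to $O(\log n)$.

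## 1 Introduction

Agglomerative clustering repeatedly joins two closest clusters and computes the dissimilarities to their union by an update formula. Efficient algorithms find the pair to be joined through nearest-neighbor searches. A search may be a scan through a row of a matrix or a query to a geometric data structure, so the number of searches is a measure of cost which applies to both kinds of input.

The nearest-neighbor-chain (NN-chain) algorithm (Murtagh, 1985) makes fewer than $3N$ searches. Müllner (2011, Theorem 1) proved it correct under two hypotheses on the formula, which exclude the centroid and median schemes, among others. For arbitrary formulas he gave a "generic" algorithm, with worst-case bounds of $O(N^2)$ searches and $O(N^3)$ time. The dynamic closest pair structure of Eppstein (1995, 2000) needs $O(N\log^2N)$ searches for any formula. The structure of Chan (2020) has the same two logarithmic factors, but it reduces the time for plain scans to $O(N^2)$, with linear memory. To our knowledge, no smaller number of searches was known.

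This paper contributes the following:

- An algorithm which is correct without either of Müllner's hypotheses, makes $O(N\log N)$ searches, and retains quadratic time and linear additional memory (Theorem 1).
- A matching lower bound (Theorem 4). It holds for the centroid and median schemes, which violate only the first hypothesis, and for a flexible scheme, which violates only the second.
- A transformation from dynamic nearest-neighbor structures to dynamic closest pair structures with one logarithmic factor and no asymptotic loss in memory (Theorem 7).

Section 2 fixes the setting. Section 3 presents the algorithm and proves it correct, and Section 4 contains the upper and lower bounds on its cost. Section 5 discusses earlier algorithms and the ideas taken from them. Section 6 treats vector data, and Section 7 concludes.

## 2 The clustering problem and the cost model

### 2.1 Input, output and update formulas

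The input is a set $S$ of $N$ nodes with symmetric dissimilarities $d[x,y]$. To *merge* nodes $a,b$ means to record the row $(a,b,d[a,b])$ and to replace $a,b$ by a new node $a\cup b$. We call $d[a,b]$ the *height* of the row. For every other node $x$, an *update formula* determines $d[a\cup b,x]$ from $d[a,x]$, $d[b,x]$, $d[a,b]$ and the cluster sizes $|a|,|b|,|x|$. In time bounds, one evaluation of the formula takes constant time.

The *primitive algorithm* merges a closest pair $N-1$ times. Every list of rows which it can produce, with any resolution of ties, is a *valid stepwise dendrogram*.

Müllner's theorem states that the NN-chain algorithm produces a valid stepwise dendrogram if the formula has these two properties:

- **(R)** *Reducibility.* If $d[a,b]\le\min\{d[a,x],d[b,x]\}$, then $d[a\cup b,x]\ge\min\{d[a,x],d[b,x]\}$.
- **(O)** *Order independence.* For distinct nodes $a,b,c,e$, the value $d[a\cup b,c\cup e]$ does not depend on which of the two merges comes first.

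The lower bound concerns three formulas from the family of Lance and Williams (1967).

| Scheme | $d[a\cup b,x]$ |
|---|---|
| centroid | $\lambda\, d[a,x]+(1-\lambda)\,d[b,x]-\lambda(1-\lambda)\,d[a,b]$, with $\lambda=\lvert a\rvert/(\lvert a\rvert+\lvert b\rvert)$ |
| median | the same, with $\lambda=\frac12$ |
| flexible ($\beta=-\frac14$) | $\frac58 d[a,x]+\frac58 d[b,x]-\frac14 d[a,b]$ |

For the first two schemes, the input consists of squared Euclidean distances. The center of $a\cup b$ is the combination of the centers of $a$ and $b$ with weights $\lambda$ and $1-\lambda$, and $d$ is the squared distance between centers. Hence (O) holds, while an equilateral triangle violates (R). The flexible scheme clearly satisfies (R). It violates (O) by equation (3) below.

### 2.2 Searches

Let $x$ be a current node and $T$ a nonempty list of other current nodes. The operation $\mathrm{Search}(x,T)$ returns a node $y\in T$ which minimizes $d[x,y]$, together with this value. We call $x$ the *source* and $|T|$ the *size* of the search. Our algorithm accepts any minimizer. In the lower bound, the first minimizer in the list is returned, so an algorithm may choose its own rule for ties.

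**Definition.** A *search-merge algorithm* accesses the dissimilarities only through searches and merges, and it performs $N-1$ merges in total. A run is *correct* if its recorded rows, in some order, form a valid stepwise dendrogram.

The merged pairs need not be closest pairs at the time of the merge. Thus the definition includes the NN-chain algorithm, which sorts its rows afterwards.

## 3 The hub algorithm

### 3.1 Description

We maintain a closest pair in a set $S$ under insertions and deletions, which we call *updates*. Let $n=2^L\ge4$ be an upper bound for $|S|$.

Nodes store *pointers* $x\to y$ to the results of their searches. The *length* of such a pointer is $d[x,y]$. A deletion is expensive if many pointers end at the deleted node. We therefore declare a node to be a *hub* once it has been returned too often. It is then hidden from further searches on the same level and must search for a neighbor of its own on the next level.

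There are levels $i=0,\dots,L$. Level $i$ has a set $X_i$ of *active* nodes, a set $H_i$ of hubs, and at most one pointer from each active node. Write $W_i=X_i\cup H_i$, and put $H_{-1}=W_{-1}=S$. With $q=\lceil\sqrt L\rceil$, define a *ground set* $Y_i$ and an integer $e_i$ by

$$
(Y_i,e_i)=\begin{cases}(S,\,0)& i=0\text{ or }i=q,\\ (W_{i-1},\,i)&0<i<q,\\ (W_q,\,1)& i>q.\end{cases}
$$

Here $Y_i$ always denotes the current value of the set on the right. Finally, put

$$
c_i=32e_i+6,\qquad \mu_i=n/2^{i+1}.
$$

A node becomes a hub on level $i$ after $c_i$ hits. The level may make $c_i\mu_i$ searches before it is rebuilt.

**Figure 1.** The hub algorithm.

```
procedure Hub-linkage(S, d)
    Rebuild(0)
    while |S| > 1
        let a → b be a shortest pointer among all levels
        Update(delete a);  Update(delete b)
        merge a and b, and output the row
        Update(insert a ∪ b)

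procedure Serve(i, x)
    add x to X_i and discard its pointer on level i, if any
    count_i ← count_i + 1
    T ← Y_i \ (H_i ∪ {x})
    if T is not empty
        y ← Search(x, T);  store the pointer x → y on level i
        hits_i[y] ← hits_i[y] + 1
        if hits_i[y] = c_i then add y to H_i

procedure Rebuild(j)
    for i = j, ..., L
        empty X_i and H_i, and discard the pointers on level i
        set count_i and all hits_i[·] to 0
        for x in H_{i-1}: Serve(i, x)

procedure Update(insert z, or delete z)
    insertion: add z to S
    deletion:  remove z from S and from all X_i and H_i,
               and discard the pointers which start at z
    for i = 0, ..., L
        P ← {nodes which entered Y_i or H_{i-1} during this call}
            ∪ {x in X_i : x points to z on level i}
        if count_i + |P| > c_i μ_i              (budget test)
            Rebuild(i);  return
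        for x in P: Serve(i, x)
```

The ground sets balance two costs. On the first $q$ levels they shrink, which makes searches small. However, the number of nodes which enter $Y_i$ per update grows linearly with $i$, and continuing in this way would cost $O(L^2)$ searches per update. Level $q$ returns to the ground set $S$, which resets this rate to a constant. All remaining levels share the set $W_q$, which is both small and slowly changing.

### 3.2 Correctness

**Theorem 1.** *For every update formula and every input, Hub-linkage produces a valid stepwise dendrogram. It makes $O(N\log N)$ searches of total size $O(N^2)$. Apart from the searches and the $N-1$ merges, it needs $O(N\log^2N)$ time and $O(N)$ words of memory. In particular, it runs in $O(N^2)$ time on a working copy of the dissimilarity array.*

The first assertion follows from the next proposition, which shows that every merged pair is a closest pair. The bounds are proved in Section 4.1.

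**Proposition 2.** *After the initial call of Rebuild and after every update, all pointers join nodes of $S$. For any distinct $x,y\in S$, there is a pointer of length at most $d[x,y]$.*

A *phase* of level $i$ starts when the level is rebuilt and ends at the next call of $\mathrm{Rebuild}(j)$ with $j\le i$. We begin with four observations.

**(a)** We have $H_{i-1}\subseteq X_i$ and $W_{i-1}\cup W_i\subseteq Y_i$ whenever level $i$ has been processed. The first inclusion is enforced by Rebuild and Update. For the second, use induction on $i$. The set $Y_i$ equals $S$, $W_{i-1}$ or $Y_{i-1}$, so it contains $W_{i-1}$. All nodes which level $i$ serves or finds therefore lie in $Y_i$.

**(b)** During a phase of level $i$, no level $j<i$ is rebuilt. Hence $X_i$, $H_i$ and $Y_i$ lose nodes only by deletion from $S$. Every node which enters $Y_i$ during the phase is served. So each node of $Y_i\setminus X_i$ has been in $Y_i$ since the phase began.

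**(c)** A phase of level $i$ contains at most $c_i\mu_i$ calls of Serve and creates at most $\mu_i$ hubs. Indeed, the rebuild makes $|H_{i-1}|\le\mu_{i-1}=2\mu_i$ calls, by induction on $i$, starting from $|S|\le n$. The budget test limits the later calls, and every hub takes $c_i$ hits. Since $\mu_L=\frac12$, the set $H_L$ is always empty.

**(d)** At most $c_i$ pointers on level $i$ end at any one node, since a hub is not returned again in the same phase.

*Proof of Proposition 2.* A pointer to a deleted node is discarded by Serve or Rebuild during the same update. This proves the first statement.

Suppose that no pointer has length at most $d[x,y]$. We show for $i=-1,\dots,L$ that both nodes lie in $W_i$ and at least one lies in $H_i$. This contradicts $H_L=\emptyset$.

The claim is trivial for $i=-1$. Assume it for $i-1$. By (a), both nodes lie in $Y_i$, and at least one lies in $X_i$. Name them so that $x\in X_i$ and, if both are active, so that $x$ was served more recently on level $i$.

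Consider the last call $\mathrm{Serve}(i,x)$. At that time $y$ was in $Y_i$. This follows from (b) if $y\notin X_i$, and otherwise from the fact that $y$ was served earlier in the phase.

If $y$ had not been a hub, the call would have created a pointer of length at most $d[x,y]$. That pointer would still exist, since $x$ has been neither deleted nor served again and the phase has not ended. Hence $y$ was in $H_i$, and by (b) it still is. Thus $x\in X_i$ and $y\in H_i$, as required. ∎

## 4 Performance

### 4.1 Asymptotic worst-case performance

Consider the initial call of Rebuild, followed by at most $M$ updates, where $M\ge n$. Let $r_i$ be the number of phases of level $i$.

**Proposition 3.** *For all levels, $r_i\mu_i\le8M$. Consequently, level $i$ makes at most $8c_iM$ calls of Serve and creates at most $8M$ hubs in total.*

*Proof.* The second statement follows from the first by (c).

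Let $p_i$ be the sum of $|P|$ over all updates whose loop reaches level $i$, including those which then call $\mathrm{Rebuild}(i)$. Let $u_i$ be the number of entries into $Y_i$ during these updates. We prove by induction on $i$ that

$$
u_i\le(1+16e_i)M\qquad\text{and}\qquad r_i\mu_i\le 8M.
$$

Put $r_{-1}=1$, so that $r_{-1}\mu_{-1}=n\le 8M$. For every $j<i$, the updates cause at most $8M$ entries into $H_j$. For $j\ge0$ this is the induction hypothesis, and for $j=-1$ the entries are the insertions.

**First step: entries into the ground set.** If $Y_i=S$, then $u_i\le M$. Otherwise $Y_i=W_j$ for some $j<i$ with $e_i=e_j+1$. An update which reaches level $i$ has passed level $j$ without a rebuild. A node which enters $W_j$ in such an update has entered $Y_j$, $H_{j-1}$ or $H_j$ in the same update. Hence $u_i\le u_j+16M\le(1+16e_i)M$.

**Second step: requests.** By (d), each deletion contributes at most $c_i$ nodes to the second part of $P$. Therefore

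$$
p_i\le u_i+8M+c_iM\le\left(\tfrac32c_i+6\right)M\le4(c_i-2)M,
$$

where the last inequality uses $c_i\ge6$.

**Third step: phases.** Exactly $r_{i-1}$ phases of level $i$ are started by the initial call or by a call $\mathrm{Rebuild}(j)$ with $j<i$. Every other phase is started by the budget test on level $i$. In that case the preceding phase spent at most $2\mu_i$ calls on its rebuild. Its sets $P$, including the last one, must then have total size more than $(c_i-2)\mu_i$. So

$$
r_i\mu_i\le r_{i-1}\mu_i+\frac{p_i}{c_i-2}\le\tfrac12 r_{i-1}\mu_{i-1}+4M\le8M. \qquad ∎
$$

*Proof of the bounds in Theorem 1.* Since $q(q-1)/2\le L$, we have $\sum_i e_i\le2L$, and hence

$$
\sum_{i=0}^Lc_i=O(\log n).\tag{1}
$$

Put $n_i=n$ if $Y_i=S$, and $n_i=\min\{n,(c_j+1)\mu_j\}$ if $Y_i=W_j$. Then $|Y_i|\le n_i$ by (c). We have $n_i=O(i2^{-i}n)$ for $0<i<q$ and $n_i=O(2^{-q}n)$ for $i>q$. For each fixed $\eta>0$, this gives

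$$
\sum_{i=0}^Lc_in_i^{\eta}=O\Big(n^\eta\Big(1+\sum_{i\ge1}i^{1+\eta}2^{-\eta i}+L\,2^{-\eta\sqrt L}\Big)\Big)=O(n^\eta).\tag{2}
$$

By Proposition 3 and (1), there are $O(M\log n)$ searches. By (2) with $\eta=1$, their total size is $O(Mn)$.

For the bookkeeping, store the sets $X_i$, $H_i$ and $Y_i\setminus H_i$ and the nonzero hit counters in balanced search trees. Keep all pointers in one priority queue, and let each node have a list of its incoming pointers on each level where it has any. This takes $O(\sum_i n_i)=O(n)$ words.

A node is inserted into $Y_i\setminus H_i$ only when it enters $Y_i$ or loses its hub status in a rebuild. The latter happens at most $8M$ times. The former, now counted with initialization and rebuilds, happens at most $2M$ times if $Y_i=S$. If $Y_i=W_j$, it happens at most $r_j(c_j+1)\mu_j\le8c_iM$ times. Thus $Y_i\setminus H_i$ undergoes $O(c_iM)$ insertions and deletions.

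Each call of Serve creates or changes $O(1)$ further records, and we charge the removal of a record to its creation. Altogether there are $O(M\log n)$ changes, each of which takes $O(\log n)$ time.

For clustering, let $n$ be the least power of two with $n\ge\max\{N,4\}$, and take $M=3n$. On a dissimilarity array, a search takes time proportional to its size, and a merge takes $O(N)$ time in place. ∎

### 4.2 A matching lower bound

**Theorem 4.** *Fix the centroid, median or flexible scheme and an even number $N\ge8$. Let a randomized search-merge algorithm be correct with probability at least $\frac23$ on every input of size $N$. Then its expected number of searches on some input is at least*

$$
\frac N{24}\log_4\frac N8 .
$$

*For the centroid and median schemes, this holds with inputs restricted to points in $\mathbb R^N$.*

Write $N=2m$. We name the points $a_1,b_1,\dots,a_m,b_m$ and put $x_k=a_k\cup b_k$. We use one *base input* and one *variant* for each element of

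$$
\Pi=\{(s,t): s\in\{1,4,16,\dots\},\ s\le m/4,\ t\in\mathbb Z,\ s<t\le m-s\}.
$$

Note that $|\Pi|\ge\frac m2\log_4\frac m4$. For a variant $(s,t)$, we write $i=t-s$ and $j=t+s$ throughout this section. In this variant, the pair $(x_i,a_j)$ becomes the closest pair after step $t$. The algorithm must detect this in time, and a single search will be useful for only two variants.

**Proposition 5.** *For each of the three schemes, there are a base input, variants, and a strictly increasing affine function $h$ with the following properties.*

1. *On the base input, every valid stepwise dendrogram begins by forming $x_1,\dots,x_m$.*
2. *Variant $(s,t)$ arises by lowering one or both of the entries $d[a_i,a_j]$ and $d[b_i,a_j]$. This lowers $d[x_i,a_j]$ from $h(j+\frac12)$ to $h(t+\frac12)$.*
3. *Fix a point $u$. For each changed entry $d[u,w]$, consider the closed interval between its old and new value. Intervals from different variants are disjoint.*
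4. *A run on variant $(s,t)$ is incorrect if the first node which it forms outside $\{x_1,\dots,x_t\}$ is either $x_k$ with $k>t$, or $x_k\cup x_l$ with $k,l\le t$.*

*Proof of Theorem 4.* Fix the random choices, and consider the run on the base input. The *clock* of a search is the least $\kappa\ge0$ such that all nodes formed before the search are among $x_1,\dots,x_\kappa$. It is infinite if there is no such $\kappa$. A search *notices* variant $(s,t)$ if its clock is at most $t$ and the same search, after the same merges, has a different answer on the variant.

Suppose that the run is correct and no search notices $(s,t)$. The heights of $x_1,\dots,x_t$ are the same in both inputs. The two runs therefore perform the same operations, up to and including the first merge which forms a node outside $\{x_1,\dots,x_t\}$. By property 1, this node is of one of the two kinds in property 4. Hence the run on the variant is incorrect.

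We claim that a search notices at most two variants. Let it have source $u$, returned value $v$ and clock $\kappa$. As long as $\kappa\le t$, the only dissimilarities between current nodes which differ in variant $(s,t)$ are those from $a_j$ to $a_i$, $b_i$ or $x_i$, and they are lowered. The answer can change only if $v$ lies in the closed interval between the new and the old value of some changed $d[u,w]$ with $w\in T$. There are three cases.

- Both $u$ and $w$ are points. By property 3, this happens for at most one variant.
- We have $u=x_i$ and $w=a_j$. Then $h(i+s+\frac12)\le v\le h(i+2s+\frac12)$. Since $s$ is a power of 4, the data $u$ and $v$ determine $s$, and hence $t$.
- We have $u=a_j$ and $w=x_i$. Since $x_i$ exists, $i\le\kappa\le t$, so $s\le j-\kappa\le2s$. Thus $u$ and $\kappa$ determine $s$ and $t$.

No source falls under more than two cases, which proves the claim.

For each variant, the runs on the base input and on the variant are both correct with probability at least $\frac13$. So each variant is noticed with probability at least $\frac13$. The expected number of searches on the base input is therefore at least $|\Pi|/6$. ∎

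*Proof of Proposition 5 for the centroid and median schemes.* Let $\varepsilon>0$ be sufficiently small in terms of $m$, and put $h(k)=1+4k\varepsilon$. Set $d[a_k,b_k]=h(k)$, and for $k<l$,

$$
\begin{aligned}
d[a_k,a_l]&=1+(12l-8k+2)\varepsilon, & d[a_k,b_l]&=\tfrac32,\\
d[b_k,a_l]&=\tfrac32+(10k-4l+2)\varepsilon,\quad & d[b_k,b_l]&=2+16m\varepsilon .
\end{aligned}
$$

Variant $(s,t)$ lowers $d[b_i,a_j]$ by $8s\varepsilon$.

**The inputs are Euclidean.** For $\varepsilon=0$, place the pairs $a_k,b_k$ in mutually orthogonal planes, with

$$
\|a_k\|^2=\tfrac12,\qquad\|b_k\|^2=1,\qquad\langle a_k,b_k\rangle=\tfrac14.
$$

These vectors have the required squared distances and a positive definite Gram matrix. For $\varepsilon>0$, keep the norms and define the inner products from $d$. The Gram matrix stays positive definite for small $\varepsilon$, both for the base input and for all variants.

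**Properties 1–3.** The two schemes agree when two points are merged. For $k<l$ we obtain

$$
\begin{aligned}
d[x_k,a_l]&=h(l+\tfrac12),\\
d[x_k,b_l]&=\tfrac32+(8m-k)\varepsilon,\\
d[x_k,x_l]&=1+(4m+l+1-\tfrac k2)\varepsilon>h(m).
\end{aligned}
$$

Also $d[a_k,a_l]>h(k)$. Hence, once $x_1,\dots,x_{k-1}$ have been formed, $(a_k,b_k)$ is the unique closest pair. This proves property 1.

The variant lowers $d[x_i,a_j]$ by $4s\varepsilon$, which gives property 2. As $d[b_i,a_j]$ moves from its old to its new value, its coefficient of $\varepsilon$ ranges over

$$
6i+2-[8s,16s]=6j+2-[20s,28s].
$$

For fixed $i$, and also for fixed $j$, these intervals are disjoint for distinct powers of 4. This proves property 3.

**Property 4.** On the variant, the primitive algorithm forms $x_1,\dots,x_t$ and then $z=x_i\cup a_j$, since $h(t)<h(t+\frac12)<h(t+1)$. Call the nodes $x_1,\dots,x_t,a_{t+1},\dots,a_m$ *light*. We claim that $z$ now absorbs all remaining light nodes, one at a time, before any other merge occurs.

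Evaluate the dissimilarities in such a state at $\varepsilon=0$. The centers of the light nodes are mutually orthogonal and have squared norm $\frac12$. In both schemes, the center of $z$ is a convex combination of the absorbed centers with coefficients at most $\frac23$. Its squared norm $\zeta$ is therefore at most $\frac13$. It follows that:

- the dissimilarity from $z$ to a remaining light node is $\zeta+\frac12\le\frac56$;
- the dissimilarity from $z$ to $b_k$, for $k>t$, is $\zeta+1-\lambda_k/2\ge\zeta+\frac23$, where $\lambda_k$ is the coefficient of $a_k$ in the center of $z$;
- all dissimilarities not involving $z$ are at least 1.

Pairs of the first kind are closer than all others by at least $\frac16$. There are finitely many merge sequences, and the values are continuous in $\varepsilon$. So the claim holds for small $\varepsilon$.

Thus, in every valid stepwise dendrogram of the variant, the parent of each light node contains $x_i\cup a_j$. Neither $x_k$ with $k>t$ nor $x_k\cup x_l$ with $k,l\le t$ can be a node of it. ∎

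For the flexible scheme, property 4 rests on the following fact.

**Lemma 6.** *In the flexible scheme, a correct run records its rows in nondecreasing order of height.*

*Proof.* Let $\sigma^*$ be an order of the recorded rows which is a valid stepwise dendrogram. Its heights are nondecreasing by (R). Write $h_v$ for the height of the row which forms the node $v$.

Let $\sigma$ be any order of these merges in which children precede parents. Carry out the updates in this order, using the fixed number $h_v$ in place of $d[a,b]$ when $v=a\cup b$ is formed. Let $g_\sigma(w)$ be the resulting dissimilarity between the two children of $w$. Both for the order of the run and for $\sigma^*$, we have $g_\sigma(w)=h_w$ for all $w$.

Suppose that disjoint nodes $u$ and $v$ are formed consecutively, with $u$ first. If $\Sigma$ is the sum of the four dissimilarities between a child of $u$ and a child of $v$, then

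$$
d[u,v]=\tfrac{25}{64}\Sigma-\tfrac5{16}h_u-\tfrac14h_v.\tag{3}
$$

Exchanging the two merges adds $(h_u-h_v)/16$ to $d[u,v]$ and changes no other dissimilarity at that stage. The later updates pass a positive multiple of this difference on to $g_\sigma(w)$, where $w$ is the lowest common ancestor of $u$ and $v$. No other value of $g_\sigma$ changes.

Transform the order of the run into $\sigma^*$ by exchanging consecutive merges which $\sigma^*$ orders the other way. Such merges form disjoint nodes and satisfy $h_u\ge h_v$. Hence $\sum_wg_\sigma(w)$ never decreases. Since it has the same value at both ends, every exchange has $h_u=h_v$. The run therefore has the same sequence of heights as $\sigma^*$. ∎

*Proof of Proposition 5 for the flexible scheme.* Put $h(k)=10k$ and $d[a_k,b_k]=h(k)$. For $k<l$, set

$$
d[a_k,a_l]=d[b_k,a_l]=2k+8l+4,\qquad d[a_k,b_l]=d[b_k,b_l]=100m.
$$

Variant $(s,t)$ lowers both $d[a_i,a_j]$ and $d[b_i,a_j]$ by $8s$.

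For $k<l$, all four entries above exceed $h(k)$. The formula gives $d[x_k,a_l]=h(l+\frac12)$ and $d[x_k,b_l]\ge100m$. By (3), $d[x_k,x_l]>10m$, whichever of the two nodes is formed first. Property 1 follows as before. The variant lowers $d[x_i,a_j]$ by $10s$, which gives property 2.

The two changed entries range over

$$
10i+4+[8s,16s]=10j+4-[4s,12s].
$$

For a point with index $k$, the intervals with $i=k$ lie above $10k+4$, and those with $j=k$ lie below it. Within each group, they are disjoint for distinct powers of 4. This proves property 3.

The changed entries still exceed $h(i)$. On the variant, the primitive algorithm therefore forms $x_1,\dots,x_t$ and then records the row $(x_i,a_j,10t+5)$. A run as in property 4 records a row of height at least $10(t+1)$ before it can record this one. By Lemma 6, it is incorrect. ∎

## 5 Alternative algorithms

The table lists worst-case upper bounds for an input given as a dissimilarity array. Memory is counted in addition to the working copy of the array. A dash marks an algorithm which stores structures on all pairs instead of searching.

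| Algorithm | Formulas | Searches | Time | Memory |
|---|---|---|---|---|
| NN-chain (Müllner, 2011, Theorem 1) | (R) and (O) | $N$ | $N^2$ | $N$ |
| Generic algorithm (Müllner, 2011) | all | $N^2$ | $N^3$ | $N$ |
| Day and Edelsbrunner (1984) | all | – | $N^2\log N$ | $N^2$ |
| Quadtree (Eppstein, 2000) | all | – | $N^2$ | $N^2$ |
| Conga line (Eppstein, 1995, 2000) | all | $N\log^2N$ | $N^2\log^2N$ | $N$ |
| Chan (2020) | all | $N\log^2N$ | $N^2$ | $N$ |
| Hub-linkage | all | $N\log N$ | $N^2$ | $N$ |

Quadratic time with linear memory for all formulas is thus already a consequence of Chan's work. The new part of Theorem 1 is the optimal number of searches, attained together with these bounds.

Limiting the number of pointers which end at one node is the principle behind Eppstein's conga lines. Withdrawing overloaded elements and passing them to a smaller instance is an idea of Chan (2010, 2020), and our first $q$ levels are a version of such a recursion. The logarithmic factor is saved by the return to $S$ on level $q$ and by the common ground set of the later levels. The geometrically growing time scales in Section 4.2 are a familiar device in lower bounds for dynamic problems (Fredman and Saks, 1989).

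## 6 Extension to vector data

When clusters are represented by centers or other objects, a data structure can answer the searches. The transformations of Eppstein (1995) and Chan (2020) lose a factor $O(\log^2n)$ in this setting. Chan's loses only a constant factor if the operations of the data structure take time $n^{\Omega(1)}$. We improve the first bound and retain the second.

**Theorem 7.** *Let $d$ be any symmetric function on pairs of objects. Suppose that a data structure for at most $k$ objects supports insertions, deletions and nearest-neighbor queries in amortized time $\tau(k)\ge\log k$ with memory $\sigma(k)\ge k$, where $\tau(k)$ and $\sigma(k)/k$ are nondecreasing. Let $n\ge4$ be a power of two.*

*Then a closest pair among at most $n$ objects can be maintained through $M\ge n$ updates in time $O(M\tau(n)\log n)$ with memory $O(\sigma(n))$. If $\tau(k)/k^\eta$ is nondecreasing for some fixed $\eta>0$, the time is $O(M\tau(n))$. The same bounds hold for bichromatic closest pairs.*

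*Proof.* Keep one copy of the data structure for each set $Y_i\setminus H_i$. To exclude the source from a search, delete it temporarily. By Section 4.1, the copy on level $i$ receives $O(c_iM)$ operations and holds at most $n_i$ objects. The total time is therefore

$$
O\Big(M\sum_ic_i\tau(n_i)+M\log^2n\Big).
$$

Equation (1) gives the first time bound. Under the additional hypothesis, $\tau(n_i)\le\tau(n)(n_i/n)^\eta$, and (2) gives the second. The copies take memory $\sum_i\sigma(n_i)\le\frac{\sigma(n)}n\sum_in_i=O(\sigma(n))$.

For the bichromatic problem, set $d=\infty$ on pairs of equal color and keep one copy per color on each level. If the list $T$ has no object of the opposite color, the search returns any of its elements. ∎

Consequently, a scheme whose cluster representatives can be merged in constant time can be computed in $O(N\tau(2N)\log N)$ time. The number of searches per update cannot be reduced to $o(\log n)$ by any transformation which accesses the objects only through searches, since this would contradict Theorem 4.

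The saving also applies outside clustering. For additively weighted distances in the plane, Wang (2026) passes from a nearest-neighbor structure with $O(\log^3n\log\log n)$ expected time per operation to a bound of $O(\log^5n\log\log n)$ for bichromatic closest pairs. Theorem 7 gives $O(\log^4n\log\log n)$ from the same structure.

Finally, let $d\ge0$, and suppose that every search returns a node within a factor $\gamma$ of the minimum. Section 4.1 does not use the quality of the answers. The proof of Proposition 2 holds with $\gamma\, d[x,y]$ in place of $d[x,y]$. So $O(N\log N)$ approximate searches suffice to merge a pair within a factor $\gamma$ of the closest one in every step. The corresponding reduction for centroid linkage by Bateni et al. (2024, Theorem 4) gives the factor $\gamma(1+\epsilon)$, and its running time depends on the aspect ratio of the input. In both reductions, the searches must remain correct under adaptively chosen updates.

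## 7 Conclusion

Under Müllner's two hypotheses, $O(N)$ nearest-neighbor searches suffice. Without either one, or without both, the worst-case number for search-merge algorithms is $\Theta(N\log N)$. Hub-linkage attains this number in quadratic time and with linear additional memory.

The lower bound counts searches and is not a bound on running time. It does not cover algorithms which inspect coordinates or undo merges, nor, for the flexible scheme, those which correct recorded heights afterwards. We have not optimized the constants in Hub-linkage and make no claim about its speed in practice.
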